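\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ps}{\mathcal{P}^\star}
\newcommand{\Xs}{\mathcal{X}^\star}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{The Price of Unknown Boxes: Second-Order Optimal\\ Best Arm Identification with Limited Precision Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the boxed bandit of Reddy, Karthik, Karamchandani and Nair, the learner selects a box, and the box pulls a random arm from a distribution that the learner does not know. Put $L=\log(1/\delta)$. The least expected time needed to identify the best Gaussian arm with error probability $\delta$ is known to be $VL+o(L)$, and $V$ is the same whether or not the box distributions are known. We determine the next term. For all box distributions and almost every vector of means, it is $(V/2+\Gamma)\log L$, where $\Gamma$ is an explicit constant of Lai--Robbins type. Here optimality is among policies whose excess over $VL$ is at most $L^{o(1)}$ almost everywhere. The constant $\Gamma$ drops out when the box distributions are revealed, so not knowing them costs $\Gamma\log\log(1/\delta)$ selections to leading order. On the exceptional instances where a dual problem has several solutions, the next term is $\kappa\sqrt L$ with an explicit $\kappa>0$. One algorithm attains both expansions.
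\end{abstract}

\section{Introduction}

We consider fixed-confidence best arm identification when the $K$ arms can be reached only through $M$ \emph{boxes}. Selecting box $m$ pulls arm $k$ with an unknown probability $q_{m,k}$, and the learner observes the arm and its reward. Reddy et al.~\cite{RKKN} introduced this model. With $L=\log(1/\delta)$, they found a constant $V$ (their $1/T^*$) such that every policy with error probability at most $\delta$ needs $(V-o(1))L$ selections on average. Their main theorem gives, for each $\rho>0$, a policy that needs at most $((1+\rho)V+o(1))L$ selections. We replace these two bounds by matching bounds that include the second term and its constant.

\subsection{Motivation}

At first order, the matrix $q$ can be learned for free: $V$ does not change if $q$ is given to the learner. Yet the learner must try a useless box several times before discarding it, and the forced exploration in \cite{RKKN} spends order $\sqrt L$ selections on every box. First-order bounds cannot tell how much of this is necessary. They also hide the cost of the randomness in the number of pulls of each arm. Both effects appear in the second term.

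\subsection{Analytical Challenges}

Three sources of loss must be controlled to within $o(\log L)$ selections. First, discarding a useful box costs order $L$, and whether a box is useful depends on all the other boxes and on the unknown means. Second, tracking an optimal allocation leaves imbalances of order $\sqrt L$ between the test statistics of different arms. These must be corrected through the boxes, although the optimal allocation may be non-unique or degenerate. Third, a comparison of two arms involves two unknown means, and a union bound over them adds $\log L$ to the stopping threshold. The lower bound allows only $\frac12\log L$.

\subsection{Contributions}

We write $V$ as the value of a covering problem whose dual variables are \emph{prices} of the arms. The second term depends on whether the optimal prices are unique.
\begin{itemize}
\item For every $q$, the prices are unique for almost every mean vector. For almost every mean vector, the optimal expected stopping time among efficient policies (defined in Section~\ref{sec:prelim}) is
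\[
VL+\big(V/2+\Gamma+o(1)\big)\log L .
\]
The term $\Gamma\log L$ is exactly the cost of not knowing $q$.
\item On every instance with non-unique prices, the optimal expected stopping time is $VL+(\kappa+o(1))\sqrt L$ with $\kappa>0$. On every other instance, our algorithm exceeds $VL$ by only $O(\log L)$.
\end{itemize}
Theorems~\ref{thm:lower} and~\ref{thm:upper} give the precise statements. The boxes may overlap arbitrarily, and the optimal allocation need not be unique.

\subsection{Related Works}

The closest works are \cite{RKKN} and the independent paper of Poiani et al.~\cite{PMR}, where boxes are called mediators. The latter treats exponential families and obtains the same first-order guarantee for known and unknown $q$. Both build on Track-and-Stop \cite{GK}. When arms are pulled directly, the finite-confidence bounds of \cite{DKM,ND} have remainders of order $\sqrt{L\log L}$, and that of \cite{PBC} has a remainder of order $L^{3/4}$ up to logarithms. Abouei et al.~\cite{ASEK} use similar feedback, but their goal corresponds to finding the best box. We know of no earlier second-order bound for boxed bandits, and of no earlier result that gives the exact cost of an unknown $q$.

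Each of our terms has a classical relative. The coefficient $\frac12$ appears in Pollak's analysis of one-parameter mixture tests \cite{Pollak}, and our converse for it adapts Rissanen's volume argument \cite{Rissanen}. Square-root terms caused by tied alternatives occur in sequential tests without control of the sampling \cite{DTV,LS}. Keener \cite{Keener} studied second-order efficiency with control, for a finite parameter space. The form of $\Gamma$ and its change-of-measure proof follow the regret bounds of \cite{LR,BK} and their extension to a cost constraint \cite{BKK}.

Our algorithm borrows the minimum empirical divergence of \cite{HT} and the short warm-up of \cite{LSz}. Its corrections are in the spirit of re-solving and load balancing in resource allocation \cite{JK,FJ}, and use a slightly regularised linear program as in \cite{MM}.

\section{Formulation and Preliminaries}\label{sec:prelim}

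An \emph{instance} is a pair $\theta=(q,\mu)$. Here $q$ is a stochastic $M\times K$ matrix with rows $q_m$ and no zero column, $K\ge2$, and $\mu\in\R^K$ has a unique largest entry. Arm $k$ yields independent $\mathcal N(\mu_k,1)$ rewards. For $S\subseteq[M]$, we write $\theta_S=(q_S,\mu)$ for the restriction to the boxes in $S$.

To treat known and unknown boxes together, we let the learner know that $q_m\in\cQ_m$, where $\cQ_m$ is either a face of the probability simplex or a single point. Instances satisfying these constraints are \emph{admissible}. The main theorem of \cite{RKKN} concerns the case where every $\cQ_m$ is the whole simplex.

A policy selects boxes adaptively, stops at a time $\tau$, and declares an arm $\hat a$. It is \emph{$\delta$-PC} if, on every admissible instance, it declares a wrong arm with probability at most $\delta$. A \emph{family} consists of one $\delta$-PC policy for each $\delta$. Throughout,
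\[
L=\log(1/\delta),\qquad \ell=\log L .
\]
Limits are taken as $\delta\downarrow0$. Unless stated otherwise, constants may depend on the instance, but not on $\delta$ or the sample path. We write $|\cdot|$ for the maximum norm and compare vectors entrywise.

Let $N(t,m)$ count the selections of box $m$ up to time $t$, let $N_k(t)$ count the pulls of arm $k$, and put $\bN(t)=(N_k(t))_k$. The empirical estimates are $\hat\theta(t)=(\hat q(t),\hat\mu(t))$. Omitting $t$, define
\[
Z_{a,b}=\frac{N_aN_b}{N_a+N_b}\,\frac{((\hat\mu_a-\hat\mu_b)^+)^2}{2},
\qquad
\hat\mu_{a,b}=\frac{N_a\hat\mu_a+N_b\hat\mu_b}{N_a+N_b},
\]
with $Z_{a,b}=0$ if $N_aN_b=0$.

In the following definitions the best arm is labelled $1$, and $\Delta_k=\mu_1-\mu_k$. Let $\textsc{Alt}(\mu)$ be the set of mean vectors with a different best arm. By homogeneity, the constant of \cite{RKKN} is
\[
V(\theta)=\min\Big\{\sum_m x_m:\ x\ge0,\ \ \inf_{\lambda\in\textsc{Alt}(\mu)}\sum_k (q^\top x)_k\frac{(\mu_k-\lambda_k)^2}{2}\ge1\Big\}.
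\]
We set $V(\theta_S)=\infty$ if $S$ is empty or $q_S$ has a zero column. With $y=q^\top x$, the infimum equals $\min_{k\ne1}\frac{y_1y_k}{y_1+y_k}\Delta_k^2/2$ \cite{GK,RKKN}. The constraint therefore reads $1/y_1+1/y_k\le\Delta_k^2/2$ for all $k\neq 1$. For $u\in I=(0,\min_{k\ne1}\Delta_k^2/2)$, put
\[
n_1(u;\mu)=\frac1u,\qquad n_k(u;\mu)=\frac1{\Delta_k^2/2-u}\quad(k\ne1).
\]
Then $V$ is the value of a covering problem:
\begin{equation}\label{eq:cover}
V=\min\Big\{\sum_m x_m:\ x\ge0,\ u\in I,\ q^\top x\ge n(u;\mu)\Big\}.
\end{equation}
In the same way, if $a$ is the empirical best arm and $\beta>0$, then
\begin{equation}\label{eq:suff}
\bN(t)\ge\beta\, n(u;\hat\mu(t))\text{ for some }u\quad\Longrightarrow\quad \min_{b\ne a}Z_{a,b}(t)\ge\beta .
\end{equation}
Define the set of prices, the dual objective and the \emph{reduced cost} of box $m$ by
\[
\cP=\{p\ge0: qp\le\one\},\qquad D(p;\mu)=\inf_{u\in I}\ip{p}{n(u;\mu)},\qquad d_m(p)=1-\ip{q_m}{p}.
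\]
The function $D(\cdot;\mu)$ is concave, nondecreasing, positively homogeneous and upper semicontinuous.

\begin{lemma}\label{lem:dual}
All solutions of \eqref{eq:cover} have the same $u=u^\star(\theta)$, and $V=\max_{p\in\cP}D(p;\mu)$. Write $n=n(u^\star;\mu)$ and $\dot n=\partial_un(u^\star;\mu)=(-n_1^2,n_2^2,\dots,n_K^2)$. The sets of optimal $x$ and optimal $p$ are
\begin{equation}\label{eq:optsets}
\Xs=\Big\{x\ge0: q^\top x\ge n,\ \sum_mx_m=V\Big\},\qquad
\Ps=\{p\in\cP:\ip pn=V,\ \ip p{\dot n}=0\}.
\end{equation}
If $x\in\Xs$ and $p\in\Ps$, then $p_1>0$, $x_md_m(p)=0$ for all $m$, and $p_k(q^\top x-n)_k=0$ for all $k$.
\end{lemma}

We can now define the two constants. Let $\zeta_k,\zeta_k'$ be independent standard Gaussian variables, and set
\begin{equation}\label{eq:kappa}
G_k=\sqrt{n_k}\,\zeta_k'+n_k^2\Delta_k\Big(\frac{\zeta_1}{\sqrt{n_1}}-\frac{\zeta_k}{\sqrt{n_k}}\Big),
\qquad \kappa(\theta)=\E\max_{p\in\Ps}\ip pG .
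\end{equation}
The first part of $G_k$ comes from the random arm counts and the second from the rewards. Since $G$ is centred and nondegenerate, $\kappa=0$ if $\Ps$ is a single point and $\kappa>0$ otherwise. Next, let
\[
\cK_m(r,p)=\min\{\KL(r\|r'):\ r'\in\cQ_m,\ \ip{r'}p\ge1\},\qquad \min\emptyset=\infty .
\]
When $\Ps=\{p\}$, set
\begin{equation}\label{eq:gamma}
\Gamma(\theta)=\sum_{m:\,d_m(p)>0}\frac{d_m(p)}{\cK_m(q_m,p)} .
\end{equation}
The numerator is the time lost by one selection of box $m$. The denominator is the information that this selection provides against the box being useful.

A family is \emph{efficient} if, for every admissible $q$ and Lebesgue-almost every $\mu$, it satisfies $\E[\tau]\le VL+o(L^\alpha)$ for all $\alpha>0$. This plays the role of the consistency condition of \cite{LR}. It excludes policies that are tuned to one matrix $q$.

\section{Second-Order Bounds}

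\subsection{Converse: Asymptotic Lower Bounds}

\begin{theorem}\label{thm:lower}
Consider any family of $\delta$-PC policies.
\begin{enumerate}
\item On every admissible instance, $\E[\tau]\ge VL+\kappa\sqrt L-o(\sqrt L)$.
\item If the family is efficient, then for every admissible $q$ and almost every $\mu$,
\begin{equation}\label{eq:lower}
\limsup_{\delta\downarrow0}\frac{\E[\tau]-VL}{\log L}\ \ge\ \frac V2+\Gamma .
\end{equation}
\end{enumerate}
\end{theorem}

The proof gives \eqref{eq:lower} with $\liminf$ along any fixed sequence of confidence levels for which $\sum\ell^{-2}<\infty$.

\subsection{Non-Uniqueness of the Optimal Prices}

Non-unique prices and non-unique allocations are different phenomena. In the two-box, four-arm example of \cite[Section III-B]{RKKN}, every allocation is optimal, but $\Ps=\{(5/3,5/3,0,0)\}$ and so $\kappa=0$.

In contrast, take a single box that is uniform on three arms with means $(\Delta,0,0)$. Then $V=12/\Delta^2$ and $n_k=4/\Delta^2$. The set $\Ps$ is the segment joining $(\frac32,\frac32,0)$ and $(\frac32,0,\frac32)$, and \eqref{eq:kappa} gives
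\[
\kappa=\frac{3\sqrt{16+\Delta^2}}{\sqrt\pi\,\Delta^2}.
\]
Here the learner cannot favour the comparison that lags behind, and has to wait for it.

The next lemma holds whether or not the prices are unique.

\begin{lemma}\label{lem:stab}
Fix $\theta$, and let $\theta'=(q',\mu')$ be an instance at a sufficiently small distance $h=|\theta'-\theta|$. Then $D(p;\mu')=(1+O(h))D(p;\mu)$ uniformly in $p\ge0$. Moreover, for all $x'\in\Xs(\theta')$,
\[
|V(\theta')-V(\theta)|+|u^\star(\theta')-u^\star(\theta)|+\mathrm{dist}(x',\Xs(\theta))=O(h).
\]
\end{lemma}

For $k\ne1$, the pooled mean of arms $1$ and $k$ at the optimum is
\begin{equation}\label{eq:pooled}
c_k(\theta)=\frac{n_1\mu_1+n_k\mu_k}{n_1+n_k}=\mu_1-\frac{2u^\star}{\Delta_k}=\mu_k+\frac2{n_k\Delta_k}.
\end{equation}

\begin{lemma}\label{lem:generic}
For every $q$ and almost every $\mu$, the following hold for all $k\ne1$.
\begin{enumerate}
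\item $\Ps(q,\mu)$ is a single point.
\item $c_k(q',\mu')=c_k(q,\mu')+O(|q'-q|)$, uniformly over $\mu'$ in a neighbourhood of $\mu$.
\item $c_k(q,\cdot)$ is continuously differentiable near $\mu$, and $\partial c_k/\partial\mu_k\ne0$ at $\mu$.
\end{enumerate}
\end{lemma}

Part 3 is what allows the smaller stopping threshold. Suppose that two arms have nearly equal true means, and that the pulls are nearly optimal for the estimated instance. An error is then most likely when the estimates have their value of $c_k$ near the common true mean. By part 3 such estimates lie near a curve, so a one-dimensional union bound suffices.

\subsection{Achievability: Screening and Steering}

Set
\[
w=\log\ell,\quad \varepsilon=\ell^{-3},\quad \eta=\ell^2/\sqrt L,\quad \bar n=\lceil\ell^{12}\rceil,\quad r_1=L^{2/3},\quad r_j=2^{-j}\sqrt L/\ell\ \ (j\ge2).
\]
Let $J$ be the least $j\ge2$ with $r_j\le\sqrt\ell$. If $\delta$ exceeds a sufficiently small constant $\delta_0(K,M)$, the algorithm is run with $\delta_0$ in place of $\delta$. Arbitrary choices are made by a fixed measurable rule.

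\medskip
\noindent\textbf{Algorithm for best arm identification:} The algorithm, \emph{Boxed-Bandit Screen-and-Steer} (BBSS), has four phases and a fallback. It moves to the fallback at once if a quantity in Phases 2--4 is undefined, or if a batch of selections would take the total time above $L\ell$.

\smallskip
\emph{Phase 1 (screening).} Select every box $\lceil\sqrt\ell\rceil$ times. Whenever the current estimate $\hat\theta$ is an instance, let
\[
\hat\cP=\{p\ge0:\ \hat qp\le(1+\varepsilon)\one,\ \ D(p;\hat\mu)\ge V(\hat\theta)\},
\]
and call box $m$ \emph{dismissed} if
\begin{equation}\label{eq:dismiss}
\ip{\hat q_m}p<1\quad\text{and}\quad N(t,m)\,\cK_m(\hat q_m,p)\ge\ell+\sqrt\ell\qquad\text{for all }p\in\hat\cP .
\end{equation}
If $\hat\theta$ is not an instance, no box is dismissed. This status is recomputed after every selection. While some box is not dismissed and has fewer than $\bar n$ selections, select such a box. At the end, let $\bar\theta=(\bar q,\bar\mu)$ be the current estimate, and let $U$ be the set of boxes with $\bar n$ selections.

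\smallskip
\emph{Phase 2 (planning).} Choose an inclusion-minimal $S\subseteq U$ with $V(\bar\theta_S)\le V(\bar\theta_U)+\varepsilon$. Bring every box of $S$ to $\lceil L/w\rceil$ selections. Let $\tilde\theta=(\tilde q,\tilde\mu)$ be the estimate of $\theta_S$ formed from the first $\lceil L/w\rceil$ draws of these boxes, and let $a$ be its best arm. Let $(\tilde x,\tilde u)$ solve \eqref{eq:cover} for $\tilde\theta$. Set $\tilde x_m=0$ for $m\notin S$, and put $\nu=\partial_un(\tilde u;\tilde\mu)$.

For $b\ne a$ and $y\in\R^2$, let $\gamma_b(y)$ be the value of $c_b$ at the instance obtained from $\tilde\theta$ by replacing $(\tilde\mu_a,\tilde\mu_b)$ with $y$. It is defined when $a$ remains the unique best arm. Call $y$ \emph{steep} for $\gamma_b$ if
\begin{equation}\label{eq:steep}
|\gamma_b(y')-\gamma_b(y)|>4\eta\quad\text{whenever}\quad |y_1'-y_1|\le\eta\ \text{ and }\ \ell\eta\le|y_2'-y_2|\le1/\ell,
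\end{equation}
all these values being defined. Put $\chi=\frac12$ if $(\tilde\mu_a,\tilde\mu_b)$ is steep for $\gamma_b$ for every $b\ne a$, and $\chi=1$ otherwise. The target level is $\beta=L+\chi\ell+\ell^{2/3}$.

\smallskip
\emph{Phase 3 (steering).} In one batch, bring each box $m\in S$ up to $\lceil(\beta-r_1)\tilde x_m\rceil$ selections if it has fewer. Call the resulting time $t_1$, and put $u_1=\tilde u$. At time $t_j$, the predicted shortage of pulls is
\begin{equation}\label{eq:short}
e^j=\beta\,n(u_j;\hat\mu(t_j))-\bN(t_j)-r_j\tilde q^\top\tilde x .
\end{equation}
For $j=1,\dots,J-1$, find a solution $(v^j,s^j)$ of the following linear program with $e=e^j$, where $\|(v,s)\|=\sum_m|v_m|+|s|$:
\begin{equation}\label{eq:lp}
\min_{v\in\R^U,\ s\in\R}\ \sum_mv_m+\varepsilon\|(v,s)\|
\quad\text{subject to}\quad \bar q_U^\top v-s\nu\ge e,\quad v_m\ge0\ \ (m\in U\setminus S).
\end{equation}
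If $\|(v^j,s^j)\|>\frac12r_j\min_{m\in S}\tilde x_m$, move to the fallback. Otherwise, in one batch, select each $m\in U$ exactly $\lceil(r_j-r_{j+1})\tilde x_m+v^j_m\rceil\ge0$ times. Call the resulting time $t_{j+1}$, and put $u_{j+1}=u_j+s^j/\beta$.

\smallskip
\emph{Phase 4 (test).} At time $t_J$, stop and declare $a$ if $|\tilde\mu|\le\ell$, $|\hat\mu-\tilde\mu|\le\eta$, and every $b\ne a$ satisfies one of
\begin{align}
&Z_{a,b}\ge L+\ell+\sqrt\ell,\label{eq:high}\\
&\chi=\tfrac12,\qquad Z_{a,b}\ge L+\tfrac12\ell+\sqrt\ell,\qquad |\hat\mu_{a,b}-\gamma_b(\tilde\mu_a,\tilde\mu_b)|\le\eta .\label{eq:low}
\end{align}
Otherwise move to the fallback.

\smallskip
\emph{Fallback.} Keep all the data and select the $M$ boxes in turn. Stop as soon as some arm $a'$ has $\min_{b\ne a'}Z_{a',b}(t)\ge\log(Kt^3/\delta)$, and declare that arm.

\medskip
\noindent\textbf{Performance analysis of BBSS:} Our main result matches both parts of Theorem~\ref{thm:lower}.

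\begin{theorem}\label{thm:upper}
BBSS has the following properties.
\begin{enumerate}
\item It is $\delta$-PC for every $\delta\in(0,1)$.
\item On every admissible instance, $\E[\tau]\le VL+\kappa\sqrt L+o(\sqrt L)$.
\item On every admissible instance with $\kappa=0$, $\E[\tau]\le VL+(V+\Gamma+o(1))\log L$.
\item For every admissible $q$ and almost every $\mu$,
\[
\E[\tau]\le VL+\Big(\frac V2+\Gamma+o(1)\Big)\log L .
\]
\end{enumerate}
\end{theorem}

In particular, BBSS is efficient, and on every admissible instance the least expected stopping time of a $\delta$-PC policy is $VL+\kappa\sqrt L+o(\sqrt L)$.

\section{Known Versus Unknown Boxes}

If $\cQ_m=\{q_m\}$ and $d_m(p)>0$, then $\cK_m(q_m,p)=\infty$. A known box therefore contributes nothing to $\Gamma$, and the two theorems give the following.

\begin{corollary}
Fix $q$, and compute $\Gamma$ with every $\cQ_m$ equal to the whole simplex. For almost every $\mu$, BBSS satisfies
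\[
\limsup_{\delta\downarrow0}\frac{\E[\tau]-V\log(1/\delta)}{\log\log(1/\delta)}=
\begin{cases}V/2,&\text{if $q$ is known},\\ V/2+\Gamma,&\text{if $q$ is unknown}.\end{cases}
\]
In either setting, no efficient family does better on a set of $\mu$ of positive measure.
\end{corollary}

The ratio of the two coefficients can be arbitrarily large. Take two arms and the boxes $q_1=(\alpha,1-\alpha)$ and $q_2=(\alpha',1-\alpha')$, with $0<\alpha'<\alpha<\frac12$. Only box 1 is useful, and the optimal price is $p=(\frac{1-\alpha}\alpha,\frac\alpha{1-\alpha})$. Hence
\[
V=\frac2{\alpha(1-\alpha)\Delta_2^2},\qquad
\Gamma=\frac{(\alpha-\alpha')(1-2\alpha)}{\alpha(1-\alpha)\,\KL(q_2\|q_1)} .
\]
As $\alpha'\uparrow\alpha$, $V$ stays fixed while $\Gamma\sim2(1-2\alpha)/(\alpha-\alpha')$.

In the partition setting of \cite{RKKN}, every box is indispensable. All reduced costs then vanish by Lemma~\ref{lem:dual}, so $\Gamma=0$. Thus the cost $\Gamma\log L$ arises only when boxes overlap.

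\section{Concluding Remarks}

We found the second term of the expected stopping time in Gaussian boxed bandits, and with it the cost of not knowing the boxes. The results are asymptotic: $\delta_0$ is very small, and the parameters of BBSS were chosen to simplify the proofs. On the null set of instances with $\kappa=0$ that part 4 of Theorem~\ref{thm:upper} leaves out, we prove only the upper bound $V+\Gamma$ on the coefficient of $\log L$. It would be useful to find a simpler rule with the same expansion, and to treat other reward families.

\appendices

\section{Proof of Lemma \ref{lem:dual}}

The set $\cP$ contains $\one$, and it is a polytope because $q$ has no zero column. For fixed $u$, linear programming duality shows that the minimum over $x$ in \eqref{eq:cover} is $f(u)=\max_{p\in\cP}\ip p{n(u;\mu)}$. This is a maximum of finitely many strictly convex functions, one for each nonzero vertex of $\cP$. Also $f(u)\ge\sum_kn_k(u;\mu)$, which diverges at both ends of $I$. So $f$ has a unique minimiser $u^\star$, and the formula for $\Xs$ follows.

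Every $p\in\cP$ satisfies $D(p;\mu)\le\ip pn\le V$. By convexity in $u$, both inequalities are equalities exactly when $\ip p{\dot n}=0$ and $\ip pn=V$. Such a $p$ exists, because $0\in\partial f(u^\star)=\{\ip p{\dot n}:p\in\cP,\ \ip pn=V\}$.

For $x\in\Xs$ and $p\in\Ps$,
\[
0=\sum_mx_m-\ip pn=\sum_mx_md_m(p)+\ip p{q^\top x-n},
\]
and all terms on the right are nonnegative. Finally, $p_1=0$ and $\ip p{\dot n}=0$ would force $p=0$, contradicting $\ip pn=V$.

\section{Proof of Lemma \ref{lem:stab}}

We use Hoffman's bound \cite{Hoffman}: for a fixed feasible system of linear inequalities, the distance from a point to the solution set is at most a constant times the largest violation at that point.

Put $b_k=\Delta_k^2/2$. Then $D(p;\mu)=\inf\{\ip py:y>0,\ 1/y_1+1/y_k\le b_k\ \forall k\neq1\}$. This is nonincreasing and homogeneous of degree $-1$ in $b$, which gives the claim about $D$. Each of $\cP(q)$ and $\cP(q')$ lies in $1+O(h)$ times the other. Hence $V'\coloneqq V(\theta')=V+O(h)$.

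Let $u'=u^\star(\theta')$, $p'\in\Ps(\theta')$ and $\rho=|u'-u^\star|$. Since $n_k(u';\mu')\le V'$ for all $k$, the points $u'$ and $u^\star$ stay in a fixed compact subinterval of $I$. The points $x'$ and $p'$ therefore violate the systems in \eqref{eq:optsets} by $O(h+\rho)$. Choose $x\in\Xs$ and $p\in\Ps$ within $O(h+\rho)$ of them.

Let $\mathcal L(x,u,p)=\sum_mx_m+\ip p{n(u;\mu)-q^\top x}$, and define $\mathcal L'$ likewise for $\theta'$. The function $u\mapsto\ip p{n(u;\mu)}$ has minimum $V$ at $u^\star$. Its second derivative is at least $2p_1/u^3$, and $\min_{\Ps}p_1>0$. Thus, for a constant $c>0$,
\[
\mathcal L(x',u',p)\ge V+c\rho^2,\quad \mathcal L(x,u^\star,p')\le V,\quad
\mathcal L'(x,u^\star,p')\ge V',\quad \mathcal L'(x',u',p)\le V'.
\]
The difference $\mathcal L-\mathcal L'$ is $O(h)$-Lipschitz on the bounded region in question. Therefore
\[
c\rho^2\le(\mathcal L-\mathcal L')(x',u',p)-(\mathcal L-\mathcal L')(x,u^\star,p')=O(h(h+\rho)).
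\]
It follows that $\rho=O(h)$, and then $|x'-x|=O(h)$.

\section{Proof of Lemma \ref{lem:generic}}

It suffices to work on the open set where arm 1 is best.

\emph{Proof of part 1:} View $n$ and $V$ as functions of $b=(\Delta_k^2/2)_{k\ne1}$. Each $n_k$ is jointly convex in $(u,b)$, so $V$ is convex in $b$. For $p\in\Ps$, joint convexity and $\ip p{\dot n}=0$ give
\[
V(b')\ge\inf_u\ip p{n(u;b')}\ge V(b)-\sum_{k\ne1}p_kn_k^2(b_k'-b_k).
\]
Wherever $V$ is differentiable, this determines $p_k$ for $k\ne1$, and then $\ip p{\dot n}=0$ determines $p_1$. A convex function is differentiable almost everywhere. The map $\mu\mapsto(\mu_1,b)$ is a diffeomorphism, so the exceptional set of $\mu$ is null.

\emph{Proof of part 2:} We use three facts from \cite{vdD}. First-order definitions built from polynomial inequalities give semialgebraic sets and functions. A semialgebraic function on an open set is $C^1$ on an open semialgebraic subset of full measure. A semialgebraic set with empty interior is null.

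By the first fact, $u^\star$ is semialgebraic, and so is the function
\[
\mu\mapsto\sup_{q'\ne q}\frac{|u^\star(q',\mu)-u^\star(q,\mu)|}{|q'-q|}.
\]
This function is finite everywhere, by Lemma~\ref{lem:stab} and because $u^\star\in I$. By the second fact, it is bounded near almost every $\mu$. Now apply \eqref{eq:pooled}.

\emph{Proof of part 3:} The second fact gives the differentiability. Suppose that $\partial c_k/\partial\mu_k$ vanishes on a set of positive measure. Then it vanishes on a ball. Choose a segment in this ball along which only $\mu_k$ varies and the other means are pairwise distinct. Write $t=\Delta_k$. By \eqref{eq:pooled}, $u^\star=\alpha t$ on the segment for a constant $\alpha>0$. Consequently
\[
u^\star n_1=1,\qquad u^\star n_k=\frac{2\alpha}{t-2\alpha},\qquad u^\star n_j=\frac{\alpha t}{b_j-\alpha t}\quad(j\ne1,k).
\]
These quantities are positive. So the pole $2\alpha$ lies to the left of the segment, and the distinct poles $b_j/\alpha$ lie to its right. Since all the poles differ, the $K$ rational functions are linearly independent, and so are their squares.

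At each point of the segment, consider the vertices of $\cP$ that maximise $\ip\cdot n$. If two distinct vertices $p,p'$ do so, then $\ip{p-p'}n=0$. If only one vertex $p$ does so, then $p\in\Ps$, so $p\neq0$ and $\ip p{\dot n}=0$. The polytope $\cP$ does not depend on $\mu$. Hence one of these finitely many relations holds for infinitely many $t$, and therefore identically. This contradicts linear independence.

\section{Proof of Theorem \ref{thm:lower}}

Let $W_k(t)$ be the sum of the centred rewards of arm $k$ up to time $t$. Define the martingale $\xi(t)\in\R^K$ by
\[
\xi_k(t)=N_k(t)-\sum_mN(t,m)q_{m,k}+n_k^2\Delta_k\Big(\frac{W_1(t)}{n_1}-\frac{W_k(t)}{n_k}\Big).
\]
Its increments are conditionally sub-Gaussian with a fixed parameter. Thus $\E\xi(\sigma)=0$ and $\E|\xi(\sigma)|^2=O(\E\sigma)$ for every integrable stopping time $\sigma$. Let
\[
H=\{k:p_k>0\text{ for some }p\in\Ps\}.
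\]
By Lemma~\ref{lem:dual}, $1\in H$, and $(q^\top x)_k=n_k$ for all $k\in H$ and $x\in\Xs$.

\begin{lemma}\label{lem:clt}
Let the sampling rule and the stopping time $\sigma$ depend on $\delta$. Suppose that $\E\sigma=O(L)$ and that $\mathrm{dist}(N(\sigma,\cdot)/L,\Xs)\to0$ in probability. Then
\[
\E\max_{p\in\Ps}\ip p{-\xi(\sigma)}=\kappa\sqrt L+o(\sqrt L).
\]
\end{lemma}

\begin{IEEEproof}
Fix $p^0\in\Ps$ and a vector $h$ in the span of $\Ps-p^0$. Put $\rho_1=\sum_kh_kn_k^2\Delta_k/n_1$, and $\rho_k=-h_kn_k\Delta_k$ for $k\ne1$. Both $h$ and $\rho$ vanish outside $H$. The predictable quadratic variation of $\ip h\xi/\sqrt L$ at time $\sigma$ is
\[
\sum_mx_m\Big[\sum_kq_{m,k}(h_k^2+\rho_k^2)-\ip{q_m}h^2\Big]\qquad\text{at }x=N(\sigma,\cdot)/L .
\]
For $x\in\Xs$ we have $x_m\ip{q_m}h=0$. So on $\Xs$ this expression equals $\sum_kn_k(h_k^2+\rho_k^2)=\mathrm{Var}\ip hG$.

The martingale central limit theorem \cite{Helland} states that a stopped martingale array has a centred Gaussian limit if its predictable quadratic variation tends in probability to a constant, which is then the variance, and the conditional Lindeberg condition holds. Here the Lindeberg sum is $O(\sigma/L^2)$, since the increments of $\xi$ have bounded conditional fourth moments. By the Cram\'er--Wold device, $L^{-1/2}\max_p\ip{p-p^0}{-\xi(\sigma)}$ converges in law to $\max_p\ip{p-p^0}{-G}$. Its second moment is bounded, so the means converge. Finally, $\E\xi(\sigma)=0$ and $G$ is symmetric.
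\end{IEEEproof}

The log-likelihood ratio of $(q,\mu)$ to $(q,\lambda)$ is
\[
\Lambda_\lambda(t)=\sum_k\Big[N_k(t)\frac{(\mu_k-\lambda_k)^2}2+(\mu_k-\lambda_k)W_k(t)\Big].
\]
Suppose that $\lambda_k\ge\lambda_1$ for some $k\ne1$. Then $P_{q,\lambda}(\tau<\infty,\hat a=1)\le\delta$. Indeed, $\lambda$ is a limit of points of $\textsc{Alt}(\mu)$, and $P_{q,\lambda}(\tau\le t,\hat a=1)$ is continuous in $\lambda$ for each $t$. We may assume $\E\tau<\infty$. A change of measure gives, for $s\ge0$,
\begin{equation}\label{eq:com}
P(\hat a=1,\ \Lambda_\lambda(\tau)\le L-s)\le e^{-s},\qquad P(\Lambda_\lambda(\tau)\le-s)\le e^{-s}.
\end{equation}
Splitting according to whether $\hat a=1$, we obtain
\begin{equation}\label{eq:deficit}
\E(L-\Lambda_\lambda(\tau))^+\le1+L\delta+1\le3 .
\end{equation}

For $k\ne1$, let $\Lambda_k$ denote $\Lambda_\lambda$ when $\lambda$ is $\mu$ with entries $1$ and $k$ replaced by $c_k$. For $p\in\Ps$, put $\omega_k=p_kn_k^2\Delta_k^2/2$. The relations $p_1n_1^2=\sum_{k\ne1}p_kn_k^2$ and $1/n_1+1/n_k=\Delta_k^2/2$ give $\sum_{k\neq1}\omega_k=\ip pn=V$. By \eqref{eq:pooled}, $\mu_1-c_k=2/(n_1\Delta_k)$ and $c_k-\mu_k=2/(n_k\Delta_k)$. Substitution yields
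\begin{equation}\label{eq:identity}
t=\sum_{k\ne1}\omega_k\Lambda_k(t)+\sum_md_m(p)N(t,m)-\ip p{\xi(t)} .
\end{equation}

\emph{Proof of part 1:} We may restrict attention to those $\delta$ for which $\E\tau\le VL+\kappa\sqrt L$. The vectors $N(\tau,\cdot)/L$ are then tight. Let $x$ be a subsequential limit in law. For fixed $\lambda\in\textsc{Alt}(\mu)$, the variable $\Lambda_\lambda(\tau)$ differs from $\sum_{m,k}N(\tau,m)q_{m,k}(\mu_k-\lambda_k)^2/2$ by a stopped martingale with second moment $O(L)$. So \eqref{eq:deficit} implies $\sum_k(q^\top x)_k(\mu_k-\lambda_k)^2/2\ge1$ almost surely.

Applying this to a countable dense set of $\lambda$ shows that $x$ is almost surely feasible in the definition of $V$. Fatou's lemma gives $\E\sum_mx_m\le V$, so $x\in\Xs$ almost surely. Hence Lemma~\ref{lem:clt} applies to $\tau$. By \eqref{eq:identity},
\[
\tau\ge V\min_{k\ne1}\Lambda_k(\tau)+\max_{p\in\Ps}\ip p{-\xi(\tau)}.
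\]
Taking expectations and using \eqref{eq:deficit} proves part 1.

\emph{Proof of part 2:} Fix $q$ and a sequence of confidence levels with $\sum\ell^{-2}<\infty$. At a given $\mu$, we may ignore those $\delta$ for which $\E\tau>2VL$. We use the following form of the transportation inequality \cite[Lemma 1]{KCG}. If $\Lambda$ is the log-likelihood ratio of $P$ to $P'$ and the event $\cE$ is determined at time $\tau$, then
\begin{equation}\label{eq:transport}
\E\Lambda(\tau)\ge P(\cE)\log\frac1{P'(\cE)}-\log2 .
\end{equation}
It follows from Jensen's inequality on $\cE$ and on its complement, and needs $\tau$ to be integrable only under $P$.

\emph{Step 1: the evidence against each arm.} Fix $k\ne1$ and the means of all arms other than $1$ and $k$. Let $(\mu_1,\mu_k)$ range over the part of a square $[-R,R]^2$ on which arm 1 is best. Let $\lambda(c)$ be $\mu$ with entries $1$ and $k$ replaced by $c$. It does not depend on $(\mu_1,\mu_k)$. Put $\mathcal C=L^{-1/2}\mathbb Z\cap[-R-1,R+1]$ and
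\[
\cE_\mu=\big\{\tau<\infty,\ \hat a=1,\ \text{and }N_i(\tau)>0,\ |\hat\mu_i(\tau)-\mu_i|\le\ell/\sqrt L\text{ for }i=1,k\big\}.
\]
By Fubini's theorem,
\[
\int\sum_{c\in\mathcal C}P_{q,\lambda(c)}(\cE_\mu)\,d\mu_1\,d\mu_k\le \#\mathcal C\cdot\delta\cdot\frac{4\ell^2}L=O\Big(\frac{\delta\ell^2}{\sqrt L}\Big).
\]
So the set where the integrand exceeds $\delta\ell^4/\sqrt L$ has measure $O(\ell^{-2})$. Apply the Borel--Cantelli lemma, take the union over integer $R$, and integrate over the other means. For almost every $\mu$, with $R\ge|\mu|$, we then have eventually
\begin{equation}\label{eq:small}
\max_{c\in\mathcal C}P_{q,\lambda(c)}(\cE_\mu)\le\delta\ell^4/\sqrt L .
\end{equation}

We next show that $P_{q,\mu}(\cE_\mu)=1-O(1/L)$. For $i\in\{1,k\}$, let $\lambda$ differ from $\mu$ only in entry $i$, with $\lambda_1=\lambda_k$. Then $\Lambda_\lambda=N_i\Delta_k^2/2\pm\Delta_kW_i$. Put $n_0=L/(2\Delta_k^2)$. By the Gaussian maximal inequality, the event $\{N_i(\tau)\le n_0,\ \Lambda_\lambda(\tau)>L/2\}$ has probability at most $2e^{-L/16}$. With \eqref{eq:com}, this gives $P(N_i(\tau)\le n_0)=O(e^{-L/16})$. The probability that some sample mean of at least $n_0$ rewards of arm $i$ errs by more than $\ell/\sqrt L$ is at most $2e^{-n_0\ell^2/(2L)}=O(1/L)$. This proves the claim.

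Now \eqref{eq:transport} and \eqref{eq:small} give $\E\Lambda_{\lambda(c)}(\tau)\ge L+\ell/2-O(\log\ell)$ for all $c\in\mathcal C$. The left side is a quadratic in $c$, with minimiser in $[\mu_k,\mu_1]$ and second derivative at most $\E\tau=O(L)$. Its minima over $\mathcal C$ and over $\R$ therefore differ by $O(1)$. In particular,
\begin{equation}\label{eq:step1}
\E\Lambda_k(\tau)\ge L+\ell/2-O(\log\ell).
\end{equation}

\emph{Step 2: the selections of each useless box.} Only countably many admissible matrices $q'$ arise from $q$ by replacing one row with a rational vector. After removing a null set of $\mu$, we may assume that $\Ps=\{p\}$ and that the efficiency bound holds at $(q',\mu)$ for all these $q'$.

Let $d_m(p)>0$ and $\cK_m(q_m,p)<\infty$. Then $\cQ_m$ is a face. A minimiser in the definition of $\cK_m$ charges every arm that $q_m$ charges, including an arm of price less than 1. So it also charges an arm of price greater than 1. Moving a little mass to that arm, we find a rational $q_m'\in\cQ_m$ with $\ip{q_m'}p>1$ and with $\KL(q_m\|q_m')$ arbitrarily close to $\cK_m(q_m,p)$. Let $\theta'=(q',\mu)$ be the resulting admissible instance, and mark its quantities with primes.

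We claim that $V'<V$. Otherwise some $p'\in\cP(q')$ has $D(p';\mu)\ge V$, and $p'\ne p$ because $p\notin\cP(q')$. Since $d_m(p)>0$, the point $(1-s)p+sp'$ lies in $\cP(q)$ for small $s>0$. It is optimal by concavity, contradicting uniqueness.

Let $\cE=\{\tau>(V+V')L/2\}$. By \eqref{eq:deficit}, \eqref{eq:identity} and $\E|\xi(\tau)|^2=O(L)$, we have $P_\theta(\cE)\to1$. Under $\theta'$, take $p'\in\Ps(\theta')$ and put
\[
Y=\tau+\ip{p'}{\xi'(\tau)}-V'L .
\]
Equations \eqref{eq:deficit} and \eqref{eq:identity} give $\E_{\theta'}Y^-=O(1)$. Efficiency then gives $\E_{\theta'}Y^+\le L^{o(1)}$. Choose $\rho>0$ with $(1-\rho)(V+V')/2>V'$. On $\cE$, either $Y$ exceeds a positive constant times $L$, or $\ip{p'}{\xi'(t\wedge\tau)}\le-\rho t$ for some $t\ge V'L$. The second event has exponentially small probability in $L$, by sub-Gaussian concentration and a union bound. Markov's inequality now gives $P_{\theta'}(\cE)\le L^{-1+o(1)}$.

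By \eqref{eq:transport}, $\E N(\tau,m)\,\KL(q_m\|q_m')\ge(1-o(1))\ell$. Optimising over $q_m'$ yields
\begin{equation}\label{eq:step2}
\E N(\tau,m)\ge\big(1/\cK_m(q_m,p)-o(1)\big)\ell .
\end{equation}
To finish, take expectations in \eqref{eq:identity} at $t=\tau$ and insert \eqref{eq:step1} and \eqref{eq:step2}.

\section{Proof of Theorem \ref{thm:upper}}

We realise each box as an independent i.i.d.\ sequence of \emph{draws}, that is, of pairs consisting of an arm and a reward. The $i$th selection of a box reveals its $i$th draw.

\subsection{Error Probability}

\emph{Proof of part 1:} In this proof $b$ is the true best arm and all constants are absolute. For $a\ne b$, compute $Z_{a,b}$ from the first $i$ rewards of arm $a$ and the first $j$ rewards of arm $b$. The result is $(\zeta^+)^2/2$, where $\zeta$ is Gaussian with variance 1 and negative mean. It is at least $r$ with probability at most $e^{-r}$. Since $t\ge N_a(t)+N_b(t)$, the fallback errs with probability at most $\delta\sum_{i,j\ge1}(i+j)^{-3}<\delta/2$.

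For Phase 4, fix values of $a\ne b$ and of $S$. Condition on the arm labels of all draws, and on the rewards of all arms other than $a$ and $b$. The function $\gamma_b$ associated with these values is now deterministic, and the remaining rewards are still independent Gaussian variables. Put
\[
R(t)=\tfrac12N_a(\hat\mu_a-\mu_a)^2+\tfrac12N_b(\hat\mu_b-\mu_b)^2 .
\]
For $y\in\R^2$, the likelihood ratio of the means $y$ to $(\mu_a,\mu_b)$ is a nonnegative martingale with mean 1. Its logarithm is at least $R(t)-\frac12$ when $t\le L\ell$ and $|(\hat\mu_a,\hat\mu_b)-y|\le(L\ell)^{-1/2}$. A square of side $3\eta$ has a net of $O(\ell^5)$ points at this resolution. Ville's inequality therefore gives, for every fixed square $B$ of side $\eta$,
\begin{equation}\label{eq:square}
P\big(\text{Phase 4 declares }a,\ (\tilde\mu_a,\tilde\mu_b)\in B,\ R(t_J)\ge r\big)=O(\ell^5e^{-r}).
\end{equation}
The set $[-\ell,\ell]^2$ is covered by $O(L)$ such squares. So errors with $R(t_J)\ge L+\ell+\sqrt\ell$ have probability $O(\delta\ell^5e^{-\sqrt\ell})$.

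Consider an error with $R(t_J)<L+\ell+\sqrt\ell$. In the Euclidean norm weighted by $(N_a,N_b)$, the projection of $(\hat\mu_a,\hat\mu_b)$ on the half-plane $\{y_1\le y_2\}$ is $(\hat\mu_{a,b},\hat\mu_{a,b})$. The true means lie in this half-plane, so
\[
R(t_J)\ge Z_{a,b}+\tfrac12N_a(\hat\mu_{a,b}-\mu_a)^2 .
\]
Hence \eqref{eq:high} fails, \eqref{eq:low} holds, and $N_a(\hat\mu_{a,b}-\mu_a)^2\le\ell$. Also $N_a\ge2Z_{a,b}/(2\ell+2\eta)^2\ge L/(3\ell^2)$, so $|\hat\mu_{a,b}-\mu_a|\le\eta$. It follows that $(\tilde\mu_a,\tilde\mu_b)$ belongs to the deterministic set
\[
\mathcal Y=\{y\in[-\ell,\ell]^2:\ y\text{ is steep for }\gamma_b,\ |\gamma_b(y)-\mu_a|\le2\eta\}.
\]
Cover $[-\ell,\ell]^2$ by $O(\ell\sqrt L)$ rectangles of size $\eta\times1/\ell$. By \eqref{eq:steep}, two points of $\mathcal Y$ in the same rectangle have second coordinates within $\ell\eta$ of each other. Thus $O(\ell^2\sqrt L)$ squares of side $\eta$ cover $\mathcal Y$. By \eqref{eq:square} with $r=L+\ell/2+\sqrt\ell$, these errors have probability $O(\delta\ell^7e^{-\sqrt\ell})$.

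Summing over $a$ and $S$, Phase 4 errs with probability $O(K2^M\delta\ell^7e^{-\sqrt\ell})$. This is at most $\delta/2$ for $\delta\le\delta_0(K,M)$, which proves part 1.

\subsection{A Good Event and the Screening Phase}

From now on, fix an admissible instance with best arm 1, and let $\delta$ be sufficiently small. Associate with a draw $(A,X)$ of box $m$ the vector with entries $\one_{\{A=k\}}-q_{m,k}$ and $\one_{\{A=k\}}(X-\mu_k)$, for $k\in[K]$. Each entry is centred and 1-sub-Gaussian. The \emph{noise level} of a run of $i$ consecutive draws of a box is the maximum norm of the sum of these vectors, divided by $\sqrt i$. It exceeds $s$ with probability at most $4Ke^{-s^2/2}$.

Let $\cG$ be the event that the following hold for every box $m$.
\begin{itemize}
\item No arm with $q_{m,k}=0$ is ever drawn.
\item Every run within the first $L^2$ draws has noise level at most $\ell$.
\item For all $i\le\bar n$, the empirical distribution $r$ of the first $i$ labels satisfies $i\,\KL(r\|q_m)<\ell+\sqrt\ell$.
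\end{itemize}
The method of types \cite[Chapter 11]{CT} gives $P(i\,\KL(r\|q_m)\ge s)\le(i+1)^Ke^{-s}$. A union bound then shows that $P(\cG^c)=o(1/(L\ell))$.

If the algorithm is still running at a time $t\ge2L\ell$, then every box has between $t/(2M)-1$ and $t$ selections. Outside an event of exponentially small probability in $t$, all the $N_k(t)$ are then of order $t$, and $|\hat\mu(t)-\mu|\le\frac14\min_{k\ne1}\Delta_k$. In that case $\min_{b\neq1}Z_{1,b}(t)$ is of order $t$ and exceeds the fallback threshold. Hence $\E(\tau-2L\ell)^+=O(1)$. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:bad}
\E[\tau;\cG^c]=O(1),\qquad \E[|\xi(\sigma)|;\cG^c]=O(1)\quad\text{for every stopping time }\sigma\le L\ell .
\end{equation}

\begin{lemma}\label{lem:screen}
On $\cG$, $\theta_U$ is an instance, $|\bar\theta_U-\theta_U|=O(\ell^{-5})$, $V(\theta_U)=V$ and $\Ps(\theta_U)=\Ps$. If $\Ps=\{p\}$ and Phase 1 ends at time $t_0$, then
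\[
\sum_md_m(p)\,\E N(t_0,m)\le(\Gamma+o(1))\ell .
\]
\end{lemma}

\begin{IEEEproof}
On $\cG$, if $q_U$ has no zero column, then every arm has order $\bar n$ pulls at time $t_0$. In that case $|\bar\theta_U-\theta_U|=O(\ell/\sqrt{\bar n})=O(\ell^{-5})$. This proves the first statement when $U=[M]$.

Otherwise, $\bar\theta$ is an instance and every box outside $U$ is dismissed at time $t_0$. The set $\hat\cP$ is nonempty and bounded. Let $\hat\cP_U$ be the convex set obtained from it by dropping the constraints of the boxes outside $U$. A segment from a point of $\hat\cP$ to a point of $\hat\cP_U\setminus\hat\cP$ would contain a point $p\in\hat\cP$ with $\max_{m\notin U}\ip{\bar q_m}p=1$, contrary to \eqref{eq:dismiss}. So $\hat\cP_U=\hat\cP$. This set is bounded and $D$ is nondecreasing, so $U$ is nonempty and $\bar q_U$ has no zero column. Hence neither has $q_U$.

Take $p\in\Ps(\theta_U)$ and $p'=(1+\varepsilon/2)p$. By Lemma~\ref{lem:stab} and $\ell^{-5}=o(\varepsilon)$,
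\[
\bar q_Up'\le(1+\varepsilon)\one,\qquad D(p';\bar\mu)\ge V(\bar\theta_U)\ge V(\bar\theta).
\]
Thus $p'\in\hat\cP$. If $\ip{q_m}{p'}\ge1$ for some $m\notin U$, then $\cK_m(\bar q_m,p')\le\KL(\bar q_m\|q_m)$, and \eqref{eq:dismiss} contradicts $\cG$. So $p\in\cP$, and $V(\theta_U)=D(p;\mu)\le V\le V(\theta_U)$. This proves $V(\theta_U)=V$ and $\Ps(\theta_U)\subseteq\Ps$. The reverse inclusion holds because $\cP(q)\subseteq\cP(q_U)$.

For the second statement, let $\mathcal W$ be the event that, for every box and every $i\le\bar n$, the first $i$ draws have noise level at most $w$. Then $\bar nP(\mathcal W^c)=O(\bar n^2e^{-w^2/2})=o(1)$. On $\mathcal W$, we have $|\hat\theta-\theta|=O(w\ell^{-1/4})$ throughout Phase 1 after the initial selections. By compactness, Lemma~\ref{lem:stab} and upper semicontinuity of $D$, the sets $\hat\cP$ shrink uniformly to $\{p\}$.

The function $\cK_m$ is jointly lower semicontinuous, because $\KL$ is and $\cQ_m$ is compact. Let $d_m(p)>0$ and $0<c<\cK_m(q_m,p)$. For small $\delta$, on $\mathcal W$, box $m$ is dismissed whenever $N(t,m)\ge(\ell+\sqrt\ell)/c$. Hence $\E N(t_0,m)\le(1/c+o(1))\ell$. Now let $c\uparrow\cK_m(q_m,p)$.
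\end{IEEEproof}

\subsection{Planning and Steering}

Let $z$ be the maximum of 1 and the noise levels of the following runs: the first $\lceil L/w\rceil$ draws of each box, and the run taken from each box in each batch of Phase 3. There are $O(\ell)$ such runs. The start and length of each are fixed before it is drawn, so
\begin{equation}\label{eq:z}
P(z>w)=O(\ell e^{-w^2/2})=O(\ell^{-10}).
\end{equation}
For the rest of this subsection we work on $\cG$, where $z\le\ell$. Put $\Omega=z\sqrt{wL}$.

By Lemmas~\ref{lem:stab} and~\ref{lem:screen}, a set $T\subseteq U$ satisfies $V(\bar\theta_T)\le V(\bar\theta_U)+\varepsilon$ exactly when $V(\theta_T)=V$. So $S$ is minimal with $V(\theta_S)=V$. It follows that $u^\star(\theta_S)=u^\star(\theta_U)=u^\star$, and that $\Xs(\theta_S)\subseteq\Xs$ after padding with zeros. By minimality and compactness, every coordinate in $S$ is bounded away from zero on $\Xs(\theta_S)$. In particular, $d_m(p)=0$ for all $m\in S$ and $p\in\Ps$. There are finitely many pairs $(S,U)$, so constants can be chosen uniformly over them.

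We have $|\tilde\theta-\theta_S|=O(\Omega/L)$, so $a=1$. Lemma~\ref{lem:stab} gives $x^\star\in\Xs(\theta_S)$ with
\begin{equation}\label{eq:plan}
|\tilde x-x^\star|+|\tilde u-u^\star|+|\nu-\dot n|=O(\Omega/L).
\end{equation}
The vector $g=q^\top x^\star-n$ is nonnegative and vanishes on $H$. For $e\in\R^K$, let $|e|_*$ be the largest of the numbers $|e_k|$ for $k\in H$ and $e_k^+$ for $k\notin H$.

\begin{lemma}\label{lem:lp}
If $|e+\beta g|\le\varepsilon\beta$, then \eqref{eq:lp} has a solution, and every solution satisfies
\[
\|(v,s)\|=O(|e|_*),\qquad \sum_mv_m\le\max_{p\in\Ps}\ip pe+O(\varepsilon|e|_*).
\]
If moreover $\Ps=\{p\}$, then $v_m=0$ whenever $d_m(p)>0$, and $(\bar q_U^\top v-s\nu)_k=e_k$ for all $k\in H$.
\end{lemma}

\begin{IEEEproof}
The program is feasible because $\bar q_U$ has no zero column. Its dual maximises $\ip pe$ subject to
\[
p\ge0,\qquad \ip{\bar q_m}p\le1+\varepsilon\ \ (m\in U),\qquad \ip{\bar q_m}p\ge1-\varepsilon\ \ (m\in S),\qquad |\ip p\nu|\le\varepsilon .
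\]
This set is uniformly bounded. It contains $\Ps$, since $|\bar q_U-q_U|+|\nu-\dot n|=O(\ell^{-5})=o(\varepsilon)$. So both programs have solutions.

Let $\hat p$ be dual optimal. For $p\in\Ps$ we have $\ip pg=0$, so $\ip{\hat p}e\ge\ip pe\ge-O(\varepsilon\beta)$. Hence $0\le\ip{\hat p}g=O(\varepsilon)$, and
\[
\ip{\hat p}n=\sum_{m\in S}x_m^\star\ip{q_m}{\hat p}-\ip{\hat p}g=V+O(\varepsilon).
\]
Thus $\hat p$ violates the system \eqref{eq:optsets} for $\Ps(\theta_U)=\Ps$ by $O(\varepsilon)$. Hoffman's bound gives $p^0\in\Ps$ with $|\hat p-p^0|=O(\varepsilon)$. Outside $H$ we have $\hat p_k-p^0_k\ge0$. Therefore
\[
\sum_mv_m+\varepsilon\|(v,s)\|=\ip{\hat p}e\le\ip{p^0}e+O(\varepsilon|e|_*).
\]
On the other hand, the constraints of \eqref{eq:lp} give
\[
\ip{p^0}e\le\ip{p^0}{\bar q_U^\top v-s\nu}\le\sum_mv_m+O(\ell^{-5}\|(v,s)\|).
\]
The two displays imply both bounds.

If $\Ps=\{p\}$, then $\hat p_k>0$ on $H$. Also, a box $m\in U$ with $d_m(p)>0$ lies outside $S$ and has $\ip{\bar q_m}{\hat p}<1$. Complementary slackness gives the last statement.
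\end{IEEEproof}

Every executed correction has $\|(v^j,s^j)\|=O(r_j)$. So at every time $t_j$ that is reached,
\[
N(t_j,\cdot)=\beta x^\star+O(L^{2/3}),\qquad u_j=u^\star+O(L^{-1/3}).
\]
Summing the noise over the batches, with at most $M\ell\sqrt{\bar n}$ more from Phase 1, gives
\[
|W(t_j)|+|\bN(t_j)-q^\top N(t_j,\cdot)|=O(z\sqrt L).
\]
Consequently each $N_k(t_j)$ is of order $L$, $|\hat\mu(t_j)-\mu|=O(z/\sqrt L)$, and $|e^j+\beta g|=O(L^{2/3})$. All quantities are therefore defined, the time limit $L\ell$ is not reached, and Lemma~\ref{lem:lp} applies to every $e^j$.

At $j=1$, \eqref{eq:plan} gives the sharper bound $|e^1+\beta g|=O(\Omega)$. So $|e^1|_*$ and $\|(v^1,s^1)\|$ are $O(\Omega)=o(r_1)$, and the first correction is executed. Since $\sum_{j\ge2}r_j=O(\sqrt L/\ell)$, we obtain $|u_j-u^\star|=O(\Omega/L)$ for all $j$.

For $t<t'$ we have
\begin{equation}\label{eq:incr}
\hat\mu_k(t')-\hat\mu_k(t)=\frac{W_k(t')-W_k(t)-(N_k(t')-N_k(t))(\hat\mu_k(t)-\mu_k)}{N_k(t')}.
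\end{equation}
Hence $\beta|\hat\mu(t_{j+1})-\hat\mu(t_j)|=O(z\sqrt{r_j})$. Replacing $u_j$ with $u_{j+1}$ changes $\beta n(u;\hat\mu)$ by $s^j(\nu+O(\Omega/L))$. The vector $\bN$ increases by $q^\top((r_j-r_{j+1})\tilde x+v^j)+O(z\sqrt{r_j})$, and $r_j|\tilde q-q_S|=O(z\sqrt{r_j})$. Inserting these estimates in \eqref{eq:short} yields
\begin{equation}\label{eq:rec}
e^{j+1}=\big(e^j+s^j\nu-\bar q_U^\top v^j\big)+O\big(\ell^{-5}\|(v^j,s^j)\|+z\sqrt{r_j}\big).
\end{equation}
The first term on the right is entrywise nonpositive by \eqref{eq:lp}.

We next relate $e^j$ to the elapsed time. For $p\in\Ps$, Taylor's formula and $\ip p{\dot n}=0$ give, at time $t_j$,
\[
\beta\ip p{n(u_j;\hat\mu)}=\beta V-\beta\sum_kp_kn_k^2\Delta_k\Big(\frac{W_1}{N_1}-\frac{W_k}{N_k}\Big)+O(\Omega^2/L).
\]
For $k\in H$, \eqref{eq:short} gives $N_k=\beta n_k+O(r_j+|e^j|_*+\Omega)$. So replacing $\beta/N_k$ with $1/n_k$ causes an error of $O(z(r_j+|e^j|_*+\Omega)/\sqrt L)$. Also $\ip p{\tilde q^\top\tilde x}=\sum_m\tilde x_m+O(\Omega/L)$. From the definition of $\xi$ we conclude that, uniformly in $p\in\Ps$,
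\begin{equation}\label{eq:account}
t_j+r_j\sum_m\tilde x_m+\ip p{e^j}=\beta V+\sum_md_m(p)N(t_j,m)-\ip p{\xi(t_j)}+O\Big(z^2w+\frac{\Omega}{L}(r_j+|e^j|_*)\Big).
\end{equation}

\begin{lemma}\label{lem:fall}
On $\cG$, suppose that the fallback starts at time $t_j$, and that $\bN(t_j)\ge\beta n(u_j;\hat\mu(t_j))-F\one$ with $0\le F\le\sqrt L$. Then $\tau\le t_j+O(F+\ell^3)$.
\end{lemma}

\begin{IEEEproof}
Consider $R$ rounds through the boxes, with $\ell^3\le R\le L$. Each $N_k$ grows by at least $R\sum_mq_{m,k}-M\ell\sqrt R$. By \eqref{eq:incr}, $\beta n(u_j;\hat\mu)$ changes by $O(\ell\sqrt R)=O(R/\sqrt\ell)$. If $R$ is a large constant multiple of $F+\ell^3$, then after these rounds $\bN\ge(\beta+4\ell)n(u_j;\hat\mu)$. The time $t$ is then $O(L)$, so \eqref{eq:suff} gives $\min_{b\neq1}Z_{1,b}\ge L+4\ell\ge\log(Kt^3/\delta)$.
\end{IEEEproof}

\subsection{Expected Stopping Time}

Let $\sigma\le L\ell$ be the time at which BBSS stops in Phase 4 or enters the fallback. On $\cG$, we have $\sigma=t_j$ for some $j\ge2$.

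\emph{Proof of part 2:} Work on $\cG$. We have $t_2\le t_1+r_1\sum_m\tilde x_m+\sum_mv_m^1+M$, and $\sum_md_m(p)N(t_1,m)\le M\bar n$ for all $p\in\Ps$. Lemma~\ref{lem:lp} and \eqref{eq:account} at $j=1$ give
\[
t_2\le VL+\max_{p\in\Ps}\ip p{-\xi(t_1)}+O(\sqrt L/\ell).
\]
The later batches take $O(\sqrt L/\ell)$ selections in total. By \eqref{eq:rec}, every entry of $e^j$ is at most $O(\sqrt L/\ell)$ for $j\ge2$. So Lemma~\ref{lem:fall} applies with $F=O(\sqrt L/\ell)$, and the displayed bound holds for $\tau$ as well.

Let $\sigma_1=t_1$ if that time is reached, and $\sigma_1=\sigma$ otherwise. This stopping time satisfies the hypotheses of Lemma~\ref{lem:clt}. That lemma and \eqref{eq:bad} prove part 2.

\emph{Proof of part 3:} Let $\Ps=\{p\}$, and work on $\cG$. By Lemma~\ref{lem:lp}, the first term on the right of \eqref{eq:rec} vanishes on $H$. Hence
\[
|e^{j+1}|_*=O(\ell^{-5}|e^j|_*+z\sqrt{r_j}).
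\]
This gives $|e^2|_*=O(r_2/\ell)$. Since $r_{j+1}=r_j/2$ for $j\ge2$, induction gives
\[
|e^j|_*=O(r_j/\ell+z\sqrt{r_j})\qquad(j\ge2),
\]
with a constant independent of $j$. So the size check in Phase 3 can fail only when $r_j=O(z^2)$. At the final index $j$, where $\sigma=t_j$, we therefore have
\begin{equation}\label{eq:final}
r_j+|e^j|_*=O(z^2+\sqrt\ell).
\end{equation}
By Lemma~\ref{lem:lp}, no box with $d_m(p)>0$ is selected between $t_0$ and $\sigma$. Thus \eqref{eq:account} becomes
\begin{equation}\label{eq:sigma}
\sigma=\beta V+\sum_md_m(p)N(t_0,m)-\ip p{\xi(\sigma)}+O(z^2w+\sqrt\ell).
\end{equation}

We claim that $\tau=\sigma$ when $z\le w$. The size check never fails in this case, because $r_j>\sqrt\ell$ for $j<J$. By \eqref{eq:short}, \eqref{eq:final} and \eqref{eq:suff},
\[
Z_{1,b}(t_J)\ge\beta-O(\sqrt\ell)\ge L+\chi\ell+\sqrt\ell\qquad(b\ne1).
\]
Also $|\tilde\mu|\le\ell$ and $|\hat\mu-\tilde\mu|=O(\Omega/L)=o(\eta)$. Suppose that \eqref{eq:high} fails for some $b$. Then $\chi=\frac12$ and $Z_{1,b}=\beta+O(\ell)$. Since $1\in H$, we have $N_1=\beta n_1+O(\Omega)$. It follows that
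\[
\hat\mu_{1,b}=\hat\mu_1-\frac{2Z_{1,b}}{N_1(\hat\mu_1-\hat\mu_b)}=c_b(\theta)+O(\Omega/L).
\]
By \eqref{eq:pooled} and \eqref{eq:plan}, $\gamma_b(\tilde\mu_1,\tilde\mu_b)=c_b(\theta)+O(\Omega/L)$ as well. So \eqref{eq:low} holds, and the claim follows.

When $z>w$, Lemma~\ref{lem:fall} and \eqref{eq:final} give $\tau-\sigma=O(\ell^3)$. By \eqref{eq:z}, $\E[\tau-\sigma;\cG]=o(1)$ and $\E[z^2;\cG]=O(w^2)$. Take expectations over $\cG$ in \eqref{eq:sigma}, and use $\E\xi(\sigma)=0$, \eqref{eq:bad} and Lemma~\ref{lem:screen}. We obtain
\begin{equation}\label{eq:end}
\E[\tau]\le VL+\big(V\,\E[\chi;\cG]+\Gamma+o(1)\big)\ell .
\end{equation}
Since $\chi\le1$, part 3 follows.

\emph{Proof of part 4:} For almost every $\mu$, Lemma~\ref{lem:generic} holds simultaneously for $q$ and for all its row submatrices with no zero column. Fix such a $\mu$, so that \eqref{eq:end} applies, and work on $\cG$.

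Let $b\ne1$ and $y=(\tilde\mu_1,\tilde\mu_b)$, and let $y'$ be as in \eqref{eq:steep}. The corresponding mean vectors lie within $O(1/\ell)$ of $\mu$, so $\gamma_b$ is defined at both points. By part 2 of Lemma~\ref{lem:generic}, replacing $\tilde q$ with $q_S$ changes both values by $O(\Omega/L)=o(\eta)$. By part 3 of that lemma and the mean value theorem, there is a constant $c>0$ with
\[
|\gamma_b(y')-\gamma_b(y)|\ge c\,|y_2'-y_2|-O(\eta)\ge c\,\ell\eta-O(\eta)>4\eta .
\]
So $\chi=\frac12$ on $\cG$, and \eqref{eq:end} proves part 4.

\end{document}
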